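# Three Widths, Not the Diagonal: The Narrowest Island-Free Lots in Which a Long Car Can Turn Around

Claude

*Autonomous unpublished manuscript*

## Abstract

A car can turn end for end in a straight aisle only if the aisle holds the car's diagonal. Side pockets lower this price, and we ask how far any layout can lower it. A **lot** is a simply connected region, so it has no island to drive around. Its **width** is the diameter of the largest disc inside it. For a rectangular car of length $\ell$, width $w\le\ell$ and turning radius $R$, let $W_n$ be the infimum of the widths of lots that allow a turnaround in $n$ manoeuvres. We prove that $W_n$ lies between two absolute constant multiples of $w+\ell/n+R/n^2$, for every car and every $n$.

Two cases have sharp constants. With unlimited manoeuvres, every width above $3w$ suffices in a suitably shaped lot, however long the car is. No lot narrower than $3w-Cw(w/\ell)^{1/5}$ suffices, with $C$ an absolute constant, even for a vehicle that can move sideways. For a point car, the three-point turn has $W_3=(14-8\sqrt3)R$ exactly. These results extend the Pestov–Ionin theorem to paths with reversals and to vehicles with a body. They also force an asymmetry: in an island-free lot that is narrow relative to $\ell$ or $R$, nose-in and nose-out parking at the same spot cannot both take few reversals.

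**Keywords:** parking; reversal budget; turnaround threshold; bounded curvature; Pestov–Ionin theorem; Kakeya problem; medial axis

---

## 1. Introduction

A driver who meets a dead end must turn the car around in whatever room is there. Shavit (2026) showed that this act also governs the comparison between two ways of parking. With unlimited corrections, nose-in and nose-out parking are equally feasible at every clearance at which the car can turn around. They can come apart only above that threshold.

That paper solved the turnaround for a bare corridor. The corridor must hold the body diagonal, and the manoeuvre count grows like the inverse square root of the spare width. Its numerical enclosures also indicate that a single empty stall can allow a turnaround that the corridor forbids. This leaves a general question:

> If the lot may have any shape, how little room does a turnaround need, and how much room do further reversals save?

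One restriction is necessary. A large loop road, barely two lanes wide at its fork, turns any car around in forward gear. We therefore exclude islands. Bays, forks, bends and side streets remain unrestricted.

The paper gives four results. First, we determine the least width for every rectangular car and every manoeuvre budget, up to absolute constants. Second, we show that with unlimited corrections a long car needs three car widths, a quantity that does not grow with its length. Third, we solve the three-point turn exactly for a point car. Fourth, we derive a constraint on forward-in and reverse-in parking that holds in every island-free lot and from every start pose.

The lower bounds share one idea. A narrow lot without islands is organized like a tree, so a closed trip must retrace every branch it takes. We compare the car's heading on the way out with its heading on the way back. The main text states the results and sets up this comparison. Appendices A–D complete the proofs.

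---

## 2. From corridors to arbitrary lots

### 2.1 Manoeuvre counts are known for particular passages

The car that moves both forward and backward is that of Reeds and Shepp (1990). Barraquand and Latombe (1993) made the reversal count a planning objective. Laumond, Sekhavat, and Lamiraux (1998) and Jean (2001) estimated the manoeuvres needed to follow a prescribed narrow passage. Shavit's corridor law is of the same kind. In these estimates the passage is given, whereas our bounds must hold for all routes in all island-free layouts.

### 2.2 A forward-only loop surrounds a turning circle

The closest general result is due to Pestov and Ionin (1959). A simple closed curve of curvature at most $1/R$ surrounds a disc of radius $R$. The statement still holds when one corner is allowed, and in that form it underlies the reachability analysis of Ahn, Cheong, Matoušek, and Vigneron (2012). Aamand, Abrahamsen, and Thorup (2020) weakened the curvature hypothesis. Petrunin and Zamora Barrera (2021) review the proofs, one of which uses the medial axis, as we do.

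In our terms, this theorem says that a point car with one manoeuvre needs a lot of width at least $2R$. It gives no bound for a three-point turn.

### 2.3 Needle problems measure area

Besicovitch (1928) showed that a needle can be reversed in arbitrarily small area, and Cunningham (1971) achieved this in simply connected sets. Tao (2026) surveys the area problem, including its version for thin rectangles. Our construction borrows from this literature the device, due to Pál, of shifting a needle sideways by long, shallow zigzags. The quantity we minimize is the largest empty disc, and the vehicle has a width, a steering limit and a budget.

---

## 3. The car, the lot and the turnaround

### 3.1 Kinematics

A pose consists of the rear-axle midpoint $p$ and the heading $\theta$. Write $u(\theta)=(\cos\theta,\sin\theta)$ and $\nu(\theta)=(-\sin\theta,\cos\theta)$. The body is a closed rectangle of length $\ell$ along $u$ and width $w$, with $0\le w\le\ell$. Its central segment of length $\ell$ is the **axis**, and $p$ may be any fixed point of the axis. The **point car** has $\ell=w=0$.

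We parametrize by the distance $t$ that the axle has travelled. The axle moves along the heading, and the heading changes at a bounded rate:

$$
\dot p=\sigma\,u(\theta),\qquad |\dot\theta|\le 1/R,\qquad \sigma\in\{-1,+1\}. \tag{1}
$$

Here $R>0$, $\theta$ is a real-valued Lipschitz function, and the gear $\sigma$ changes finitely often. A **manoeuvre** is a stretch in one gear, so $n$ manoeuvres use $n-1$ reversals.

### 3.2 Lots and their width

A **lot** is a connected, simply connected open set $\Omega\subset\mathbb R^2$. Points outside it are obstacle points. Its **width** $W$ is the supremum of the diameters of the discs it contains. For a straight corridor this is the usual width. In lower bounds we may assume $W$ finite. Two elementary facts are used throughout.

- **Density.** Every point of the plane is within $W/2$ of an obstacle point.
- **Enclosure.** If a closed curve in $\Omega$ has nonzero winding number about a point, that point is in $\Omega$.

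A **turnaround** keeps the body in $\Omega$, returns the body centre to its initial position, and changes the heading by an odd multiple of $\pi$. The least room it can take is

$$
W_n=\inf\{W(\Omega):\Omega\text{ admits a turnaround in at most }n\text{ manoeuvres}\},
\qquad W_\infty=\inf_n W_n. \tag{2}
$$

The swept region is compact, so it lies inside a simple polygon contained in $\Omega$. Restricting to polygonal lots, with walls of positive thickness, therefore does not change $W_n$.

---

## 4. The price of turning around

### 4.1 One law for all cars and budgets

The three dimensions of the car respond differently to the budget. Reversals cannot reduce the cost of its width. They reduce the cost of its length in inverse proportion, and the cost of its turning radius quadratically.

**Theorem 1 (the turnaround law for island-free lots).** For every $\eta>0$ there is a constant $C_\eta$ such that, for every car and every $n\ge1$,

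$$
\max\Bigl\{w,\ \frac{\ell}{700\,n},\ \frac{R}{5000\,n^2}\Bigr\}
\ \le\ W_n\ \le\
\max\Bigl\{(3+\eta)w,\ C_\eta\Bigl(\frac{\ell}{n}+\frac{R}{n^2}\Bigr)\Bigr\}. \tag{3}
$$

In particular, with $\asymp$ denoting equality up to absolute constant factors,

$$
\boxed{W_n\asymp w+\frac{\ell}{n}+\frac{R}{n^2}.} \tag{4}
$$

Appendix A proves the lower bound. A single run along a winding road can change the heading by any amount. On a closed trip these changes cancel, except for a small remainder per reversal.

Appendix B builds the lot. It is a straight road, the *spine*, with long stalls on both sides whose angle slowly increases from $0$ to $\pi$. The car zigzags across the spine, moving over by one lane in each stall. It emerges at the far end facing the other way and drives back along the spine.

### 4.2 A long car needs three widths

Each stall in that lot is two lanes wide, and the spine adds a third lane where it cuts the stalls at a shallow angle. For a long car no island-free layout can avoid the third lane.

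**Theorem 2 (three widths).** There is an absolute constant $C$ such that, for $0<w\le\ell$ and every $R$,

$$
\boxed{3w-Cw\,(w/\ell)^{1/5}\ \le\ W_\infty\ \le\ 3w.} \tag{5}
$$

The lower bound holds even if Eq. (1) is dropped and the body may make any continuous rigid motion.

The upper bound follows from Theorem 1, which also shows that width $(3+2\eta)w$ is achieved with $O_\eta(\ell/w+\sqrt{R/w})$ manoeuvres. Appendix C proves the lower bound. Every turnaround contains two poses that cross at a shallow angle. With fewer than three lanes, a car in one of these poses can never reach the other.

### 4.3 The three-point turn

For a point car, Eq. (4) reads $W_n\asymp R/n^2$. The first case beyond the Pestov–Ionin theorem has a closed form.

**Theorem 3 (the three-point turn of a point car).** For $\ell=w=0$,

$$
\boxed{W_3=W_4=(14-8\sqrt3)\,R\approx0.1436\,R.} \tag{6}
$$

The familiar figure of three mutually tangent full-lock arcs is not optimal, since it surrounds a disc of diameter about $0.309R$. In the optimal figure the arcs cross, and an S-bend completes each cusp. Appendix D gives the proof.

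### 4.4 A closed trip walks on a tree

All three lower bounds start from the same discretization. We use one published structural fact. The medial axis of a simple polygon, consisting of the centres of its inclusion-maximal inscribed discs together with its convex vertices, is a finite tree of segments and parabolic arcs (Lee, 1982; Choi, Choi, & Moon, 1997).

**Lemma 1 (tree walk).** Let $c:[0,S]\to\Omega$ be a closed continuous path in a lot, and let $\varepsilon>0$. There is a finite tree with the following properties. Each vertex $v$ is the centre of an open disc $D_v\subset\Omega$, and adjacent vertices are at most $\varepsilon$ apart. For every sufficiently fine subdivision $0=t_0<\dots<t_N=S$, there are vertices $v_0,\dots,v_N=v_0$, consecutive ones equal or adjacent, with $c(t_i)\in D_{v_i}$.

*Proof.* Take a simple polygon in $\Omega$ with the path in its interior. Let $\mathcal M$ be its medial axis and $d$ the distance to its boundary. For an interior point $x$, consider the inscribed discs that contain the disc of radius $d(x)$ about $x$. They are all tangent at a boundary point nearest to $x$, so they are nested. The centre $\mu(x)$ of the largest is the only $y\in\mathcal M$ with $d(y)=d(x)+|x-y|$. Thus $\mu$ has a closed graph and takes values in a compact set, so it is continuous.

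Subdivide $\mathcal M$ into arcs shorter than both $\varepsilon$ and $\frac12\min_t d(c(t))$. Give $D_v$ the radius $d(v)$, and let $v_i$ be a vertex nearest along $\mathcal M$ to $\mu(c(t_i))$, with $v_N=v_0$. The identity defining $\mu$ gives $|c(t_i)-v_i|<d(v_i)$. By uniform continuity, consecutive vertices are equal or adjacent once the subdivision is fine. $\square$

Call a pair $i\le j$ a **return** if $v_i=v_j$. Its two endpoints lie in one disc of $\Omega$, so they are less than $W$ apart. Its **turn** is $\Delta=\theta(t_j)-\theta(t_i)$, and its **weight** is the number of reversals strictly between $t_i$ and $t_j$. Because the graph is a tree, a return with $j\ge i+2$ decomposes in one of two ways.

- It **splits** into returns $(i,k)$ and $(k,j)$ if the walk revisits $v_i$ at some index $i<k<j$.
- Otherwise it **peels** to the return $(i+1,j-1)$.

We call these smaller returns its children.

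---

## 5. Consequences for forward-in and reverse-in parking

Following Shavit (2026), let the tasks $T_F$ and $T_R$ share a start pose and have goal poses with the same body centre and opposite headings. Eventual access $A_\infty(T)$ is the supremum, over trajectories completing $T$, of the least distance from the body to the obstacles. It is $-\infty$ if there is no such trajectory. We impose no rule on the first or last gear. Adding one only removes trajectories, so the bounds below would still hold.

**Corollary 1 (narrow island-free lots force an asymmetry).** Consider such a pair of tasks in a lot of width $W$. If they can be completed with $K_F$ and $K_R$ reversals, then

$$
K_F+K_R+2\ \ge\ \max\Bigl\{\frac{\ell}{700\,W},\ \sqrt{\frac{R}{5000\,W}}\Bigr\}. \tag{7}
$$

If $w>0$ and $W\le\ell$, then, with $C$ as in Theorem 2,

$$
\min\{A_\infty(T_F),A_\infty(T_R)\}\ \le\ \frac{W-3w+CW(W/\ell)^{1/5}}{6}. \tag{8}
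$$

*Proof.* Run the first trajectory backward and then the second forward. This is a turnaround in at most $K_F+K_R+2$ manoeuvres, so Theorem 1 gives Eq. (7).

If both trajectories keep clearance above $d\ge0$, the same motion turns around a rectangle of length $\ell$ and width $w+2d$. Also $w+2d\le W\le\ell$. Theorem 2 gives $3(w+2d)\le W+CW(W/\ell)^{1/5}$. $\square$

When the right side of Eq. (8) is negative, at most one of the two tasks is possible.

Both bounds are essentially best possible. Take the lot of Theorem 1, and let the start be one of the two goals. For $W\ge4w$ this gives $K_F+K_R=O(\ell/W+\sqrt{R/W})$ in a lot of width at most $W$. Applied to an $(\ell+2d)\times(w+2d)$ rectangle, it gives both tasks clearance above any $d$ with $0<d<(W-3w)/6$.

---

## 6. Earlier results and the present claims

| Component | Status |
|---|---|
| Access margins, turnaround threshold, corridor diagonal | Shavit (2026) |
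| Disc of radius $R$ inside a forward-only loop | Pestov and Ionin (1959) |
| Tree structure of the medial axis | Established; cited in §4.4 |
| Shallow zigzags that shift a needle | Classical device, adapted in Appendix B |
| Monotone motion of the turning centres | Used by Shavit (2026, Lemmas B1 and B3); adapted in Appendix D |
| $W_n\asymp w+\ell/n+R/n^2$ over island-free lots | Proved here |
| $W_\infty/w\to3$ as $\ell/w\to\infty$ | Proved here |
| Exact value of $W_3$ for a point car | Proved here |

---

## 7. Discussion

The body diagonal is the price of turning around in a corridor, but it is not the price in general. A $12\times2.5$ m bus needs a corridor about $12.26$ m wide. It can turn around in a suitable island-free lot whose largest empty disc is only slightly more than $7.5$ m across.

The results have three limits. First, width is a local measure of room. The lots of Appendix B are very long, and they do not save land. Second, the constants in Theorem 1 and in the error term of Theorem 2 are not optimized, and they are not design values. For an ordinary passenger car, $\ell/w<\sqrt8$, so the diagonal is already less than $3w$. Third, the theorems concern physical access and make no claim about what drivers perceive.

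Two exact problems remain open: the value of $W_\infty$ at a fixed aspect ratio, and the sharp asymptotic constant for $n^2W_n/R$ for the point car.

---

# Appendix A. The lower bound in Theorem 1

The body contains a disc of diameter $w$, so $W\ge w$. For the other two terms, put $\rho=W/2$. Call a trajectory **$\delta$-steady** if its heading varies by at most $\delta$ on every parameter interval of length at most $\rho/\delta$.

### A.1 Two reasons why the heading changes slowly

**Lemma A1.** Every trajectory in the lot is $\delta$-steady for $\delta=\sqrt{\rho/R}$. It is also $\delta$-steady for $\delta=14\rho/\ell$, provided this number is at most $1/100$.

*Proof.* The first claim follows from Eq. (1).

For the second, take coordinates centred on the body at some instant, with heading $0$. By density, choose four obstacle points within $\rho$ of the points $(\pm\ell/4,\pm2\rho)$. Two lie to the left of the axis and two to the right, each within $3\rho$ of it.

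Suppose the heading first reaches $\pm\delta$ after a distance of at most $\rho/\delta=\ell/14$. Until then the body centre has moved at most $\ell/14+\delta\ell/2$, so all four points stay within $\ell/2$ of it. None can meet the line of the axis, since it would then lie on the axis itself. Each therefore stays on its original side. Comparing diagonally opposite points gives

$$
\tan\delta\le\frac{6\rho}{\ell/2-2\rho}<\frac{13\rho}{\ell}<\delta,
$$

a contradiction. $\square$

### A.2 Each reversal buys a bounded net turn

**Lemma A2.** Suppose a closed axle path in the lot satisfies $\dot p=\sigma u(\theta)$, is $\delta$-steady with $\delta\le1/100$, and has at most $k$ reversals, where $k\ge1$. Then its net heading change has absolute value at most $100k\delta$.

*Proof.* Scale so that $\rho=1$, and put $\Lambda=1/\delta\ge100$. Apply Lemma 1 to $p$, with a subdivision that has steps at most $1$ and includes all reversal times. The endpoints of every return are less than $2$ apart.

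*Step 1: a return of weight zero has length at most $3$.* Use induction on $j-i$, the case $j-i\le1$ being immediate. Splitting or peeling bounds the length by $6\le\Lambda$. The direction of travel then stays within $\delta$ of its initial value, so $(t_j-t_i)\cos\delta<2$. This proves the claim. Such a return also has $|\Delta|\le\delta$.

*Step 2: descending without losing a reversal changes the turn by at most $46\delta$.* Start from a return of positive weight, and pass to a child of the same weight for as long as possible. This gives nested time intervals $[a_r,b_r]$, $0\le r\le J$, with turns $\Delta_r$. The gear is constant on $(a_0,a_J)$ and on $(b_J,b_0)$. By Step 1, the discarded length

$$
\lambda_r=(a_r-a_0)+(b_0-b_r)
$$

grows by at most $3$ at each stage. If $\lambda_J\le\Lambda$, steadiness gives $|\Delta_J-\Delta_0|\le2\delta$.

Otherwise, for each $r$ there is an $r'$ with $\Lambda/2\le|\lambda_{r'}-\lambda_r|\le\Lambda$. The two vectors

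$$
p(a_{r'})-p(a_r),\qquad p(b_{r'})-p(b_r)
$$

differ by less than $4$. One has length at least $(\Lambda/4)\cos\delta\ge\Lambda/5$, so the angle between them is at most $\arcsin(20\delta)\le21\delta$. Their directions are within $\delta$ of $\pm u(\theta(a_r))$ and $\pm u(\theta(b_r))$, respectively. Hence $\Delta_r$ is within $23\delta$ of a multiple of $\pi$.

Consecutive turns differ by at most $2\delta$, and $48\delta<\pi$. The multiple is therefore the same for all $r$, which gives $|\Delta_J-\Delta_0|\le46\delta$.

*Step 3: a return of weight $k\ge1$ has $|\Delta|\le50(2k-1)\delta$.* Use induction on $k$, and descend as in Step 2. If the last return splits into two children of positive weight, their weights sum to at most $k$, and $|\Delta_J|\le50(2k-2)\delta$.

In every other case, $\Delta_J$ is within $2\delta$ of the turn of a child of smaller weight. Then $|\Delta_J|\le3\delta$ if $k=1$, and $|\Delta_J|\le50(2k-3)\delta+2\delta$ if $k\ge2$. Adding $46\delta$ completes the induction in all cases. The lemma follows by taking the return $(0,N)$. $\square$

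### A.3 Conclusion

Consider a turnaround in $n$ manoeuvres. The initial and final axle points lie on the same axis. Close the axle path by the segment between them, at constant heading. The closed path lies in $\Omega$, keeps its steadiness, and has at most $n$ reversals.

For each value of $\delta$ in Lemma A1, either $\delta>1/100$ or Lemma A2 gives $\pi\le100n\delta$. In both cases $\delta\ge1/(100n)$. Substituting the two values gives $W\ge R/(5000n^2)$ and $W\ge\ell/(700n)$. $\square$

---

# Appendix B. The upper bound in Theorem 1

Fix $\lambda>0$ below a small absolute threshold, and an even integer $m$ with $\lambda^{-2}\le m\le2\lambda^{-2}$. All $O(\cdot)$ constants in this appendix are absolute.

Small budgets are immediate. The car can drive forward by $\ell$, turn at full lock through $60^\circ$ right, $300^\circ$ left and $60^\circ$ right, and continue straight to its original footprint. This takes one manoeuvre in a disc of diameter $O(\ell+R)$, which proves the bound for $n<m^2$. From now on let $n\ge m^2$, and put

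$$
\delta=\pi/n,\qquad T=\lambda/\delta .
$$

Then $\delta\le\pi\lambda^4$ and $\lambda T\ge1$. We build a lot with lanes of unit width and rescale it at the end.

### B.1 The lot

The spine is the $x$-axis. Through its points we draw segments of slowly increasing angle, spaced one unit apart per unit of a parameter $\xi$:

$$
\Psi(\xi,s)=\Bigl(\delta^{-1}\log\tan\tfrac{\xi\delta}{2},\ 0\Bigr)+s\,u(\xi\delta),
\qquad 0<\xi<n,\quad |s|<2T. \tag{B1}
$$

With $u$ and $\nu$ evaluated at $\xi\delta$,

$$
\partial_s\Psi=u,\qquad \partial_\xi\Psi=\cot(\xi\delta)\,u-(1-s\delta)\,\nu .
$$

At a fixed height $y=s\sin(\xi\delta)$, the admissible values of $\xi$ form an interval. On it the abscissa has derivative $(1-s\delta)/\sin(\xi\delta)>0$. Thus $\Psi$ is a diffeomorphism onto an open band, on which

$$
\nabla\xi=-\nu/(1-s\delta). \tag{B2}
$$

For each integer $0<k<n$, **wall $k$** consists of the points of the band with

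$$
\xi=k,\qquad (-1)^k y\ge\tfrac12-6\lambda .
$$

Let $\Omega$ be the band without its walls. In the coordinates $(\xi,s)$ it is a rectangle with disjoint slits cut from its top and bottom sides, none reaching $s=0$. It is therefore a lot.

### B.2 Its width

**Lemma B1.** $W(\Omega)\le3+14\lambda$.

*Proof.* Take an open disc of radius $\frac32+7\lambda$ in the band. By Eq. (B2), $\nabla\xi$ stays within $3\lambda$ of a fixed unit vector on this disc. So $\xi$ is within $6\lambda$ of an affine function $\tilde\xi$ with unit gradient.

The lines on which $\tilde\xi$ is an integer are parallel and one unit apart. Let $\beta\in[0,\pi/2]$ be their inclination, and measure their signed distance from the disc's centre along a unit normal with nonnegative vertical component. Some even line has distance $a\in(-\frac12,\frac32]$, and the line at distance $a-1$ is odd.

Within the concentric closed disc of radius $\frac32$, the highest point of the even line is above the lowest point of the odd line by

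$$
\cos\beta+\sin\beta\Bigl(\sqrt{\tfrac94-a^2}+\sqrt{\tfrac94-(a-1)^2}\Bigr)\ge\cos\beta+\sin\beta\ge1 .
$$

Here we used that one of $|a|$ and $|a-1|$ is at most $\frac12$. One of these two points therefore has $\tilde\xi=k$ and $(-1)^ky\ge\frac12$ for an integer $k$. Moving it at most $6\lambda$ along $\pm\nabla\tilde\xi$ reaches a point with $\xi=k$. That point lies in the original disc and on wall $k$. $\square$

### B.3 A clear zigzag

Fix an integer $k$ with $m/2\le k\le n-m/2$. Use Cartesian coordinates $(\tau,\zeta)$ based at $\Psi(k,0)$, along $u(k\delta)$ and $-\nu(k\delta)$. The spine point in Eq. (B1) moves at speed $1/\sin(\xi\delta)$. For $|\xi-k|\le3$ this speed is $(1+O(1/m))/\sin(k\delta)$, and $1/\sin(k\delta)=O(1/(m\delta))=O(\lambda T)$. Consequently, for real $|j|\le3$, the point $\Psi(k+j,s)$ has coordinates

$$
\tau=s+O(\lambda T),\qquad \zeta=j+O(\lambda). \tag{B3}
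$$

After division of $s$ and $\tau$ by $T$, this map is within $O(\lambda)$ of the identity. By the winding number of its boundary, the image of $\{|j|\le3,\ |s|\le1.9T\}$ covers the box $\{|\tau|\le1.5T,\ |\zeta|\le2.5\}$. Since $\Psi$ is injective, any wall point in this box lies on a wall $k+j$ with $|j|\le3$ and satisfies

$$
\zeta=j+O(\lambda),\qquad (-1)^{k+j}\tau\ge-O(\lambda T). \tag{B4}
$$

Put $V_k=\Psi(k,(-1)^{k+1}T)$. For $m\le k<n-m$, let $E_k$ be the segment $V_kV_{k+1}$ prolonged by $\lambda T$ at each end. By Eq. (B3), its points satisfy

$$
\zeta=\tfrac12\bigl(1+(-1)^k\tau/T\bigr)+O(\lambda),\qquad |\tau|\le T+O(\lambda T).
$$

Compare this with Eq. (B4), recalling that $\lambda T\ge1$. Alongside wall $k$, the segment has $\zeta\ge\frac12-O(\lambda)$. Alongside wall $k+1$, it has $\zeta\le\frac12+O(\lambda)$. All other walls are at least $1-O(\lambda)$ away. Thus, for an absolute constant $C_1$, the open $(\frac12-C_1\lambda)$-neighbourhood of $E_k$ lies in $\Omega$.

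The same holds for the part of the spine with $m/2\le\xi\le n-m/2$. Its neighbourhood is covered by the boxes, and it misses the walls if we take $C_1\ge6$.

### B.4 The manoeuvres

Orient $E_k$ by increasing $\tau$, so that its direction is $k\delta+O(1/T)$. It crosses the spine at a point with $\tau=O(\lambda T)$ and $\xi=k+\frac12+O(\lambda)$. The clear part of the spine extends at least $\delta^{-1}\log2>2T$ beyond the first and last crossings.

Consider these oriented lines in order: the spine with direction $0$, the lines of $E_m,\dots,E_{n-m-1}$, and the spine with direction $\pi$. Consecutive directions differ by at most $\phi=C_2m\delta$, for an absolute constant $C_2\ge1$. The car follows the lines in three stages.

1. It starts on the spine with heading $0$, a distance $T$ before the first crossing. It drives forward and turns onto $E_m$.
2. At each $V_k$ with $m<k<n-m$, it stays in gear while turning onto the prolongation of $E_k$. It then changes gear and runs along $E_k$.
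3. On the last segment it turns onto the spine at their crossing. Its heading is now $\pi$, and it drives forward to its original footprint.

Each turn is the arc of radius $R$ tangent to the two lines concerned. The route has at most $n-2m+1\le n$ manoeuvres.

During a turn, the axle is within $R\phi$ of the junction and within $R\phi^2$ of the new line. Every point of the axis is therefore within $\ell+R\phi$ of the junction and within $\ell\phi+R\phi^2$ of the new line. Suppose that

$$
\ell\phi+R\phi^2\le\lambda,\qquad w\le1-2(C_1+2)\lambda. \tag{B5}
$$

Since $\phi T\ge1$, the first condition gives $\ell+R\phi\le\lambda T$. The turns thus occupy disjoint parts of the route, and the axis always stays within $\lambda$ of a segment $E_k$ or of the clear part of the spine. The second condition keeps the body in $\Omega$.

The first condition holds whenever $\ell/n+R/n^2\le c_\lambda$, for some $c_\lambda>0$ depending only on $\lambda$. Rescaling the lot to fit a given car yields

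$$
W_n\le(3+14\lambda)\max\Bigl\{\frac{w}{1-2(C_1+2)\lambda},\ \frac{\ell/n+R/n^2}{c_\lambda}\Bigr\}.
$$

Choosing $\lambda$ small in terms of $\eta$ completes the proof. $\square$

---

# Appendix C. The lower bound in Theorem 2

Scale so that $w=1$, and introduce three separated scales:

$$
M=\ell^{1/5},\qquad G=M^2,\qquad H=M^3 .
$$

Suppose a continuous rigid motion turns the body around in a lot of width $W\le3-C_0/M$. We derive a contradiction when the absolute constant $C_0$ is large. Since $W\ge1$, we have $M\ge C_0/2$, so $M$ is also large. All $O(\cdot)$ constants below are absolute and independent of $C_0$.

Apply Lemma 1 to the path of the body centre, with $\varepsilon=1$. Subdivide so finely that consecutive samples differ by at most $M^{-5}$ in centre and in heading.

### C.1 Two poses cross at a shallow angle

The return $(0,N)$ has $|\Delta|\ge\pi$. Among the returns with $|\Delta|\ge1/M$, choose $(i,j)$ with $j-i$ least. It splits or peels, so $\alpha=|\Delta|$ lies in $[1/M,2/M]$.

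Let $A$ and $B$ be the axes at its two ends. Their centres lie in $D_{v_i}$, so they cross at a point $o$ within $O(M)$ of $v_i$.

Call a sampled axis **near** if its centre is within $2H$ of $o$. A near axis contains every point of its line within $\ell/3$ of $o$. Two disjoint near axes therefore make an angle $O(H/\ell)=O(M^{-2})$.

A **tooth on $B$** is a near axis that misses $A$ and meets $B$ at a distance between $H/2$ and $2H$ from $o$. Define a tooth on $A$ symmetrically.

**Lemma C1.** At least one of $A$ and $B$ has no tooth.

*Proof.* Use oblique coordinates based at $o$, with unit vectors along $A$ and $B$. A tooth on either line is parallel to the other up to a slope $O(M^{-2}/\alpha)=O(1/M)$ in these coordinates. If both teeth existed, the four axes would bound a quadrilateral containing a rhombus of side $H/3$ and angle $\alpha$. By enclosure, $\Omega$ would contain a disc of diameter $(H/3)\sin\alpha>3$. $\square$

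Exchanging names and reversing time if necessary, assume that $B$ has no tooth and is the axis at time $t_i$. Take Cartesian coordinates at $o$ in which $B$ lies on $y=0$ and $A$ on $y=x\tan\alpha$.

### C.2 The trap

By density, choose four obstacle points within $\frac32$ of $(\pm G,\pm2)$, and call them the **posts**. A near axis is **trapped** if its line passes below both upper posts and above both lower posts. A trapped axis has an equation

$$
y=a+bx,\qquad a=O(1),\quad b=O(1/G). \tag{C1}
$$

Thus $B$ is trapped and $A$ is not.

The body has width $1$, so each post is more than $\frac12$ from the line of any near axis. This gives a transfer rule:

> If $L$ is trapped, and $L'$ is a near axis within vertical distance $1$ of $L$ throughout $|x|\le G+2$, then $L'$ is trapped.

Consider the forest spanned by the tree vertices within distance $H$ of $o$, and let $U$ be its component containing $v_i$. List, in time order, the axes at those indices from $i$ to $j$ whose vertex lies in $U$. They are all near, and the list runs from $B$ to $A$.

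Two successive axes $L,L'$ in the list are related in one of two ways. They may be consecutive samples, in which case the transfer rule applies whenever $L$ is trapped. Otherwise the walk left $U$ between them. In a tree it must come back through the vertex by which it left. The centres of $L$ and $L'$ then lie in a common disc of $\Omega$, at distance $H+O(1)$ from $o$.

### C.3 Escaping takes a third lane

**Lemma C2.** In the second case, if $L$ is trapped then so is $L'$.

*Proof.* We verify the hypothesis of the transfer rule. Let $z$ and $z'$ be the centres of $L$ and $L'$. The segment $zz'$ lies in $\Omega$ and has length less than $3$. Rotating the picture by $\pi$ if necessary, Eq. (C1) shows that both centres have coordinates $(H+O(1),\,O(M))$.

*Step 1: $L'$ meets $A$.* Otherwise its slope would be $\tan\alpha+O(M^{-2})$. It would meet $B$ at $x=H+O(M^2)$ and would be a tooth.

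Let $P=L\cap A$ and $P'=L'\cap A$. By Eq. (C1), $|P|=O(M)$. The closed polygon $\Pi=zPP'z'$ lies in $\Omega$.

*Step 2: $L'$ is almost parallel to $L$.* Every point of the triangle $zP'z'$ is within $3$ of the segment $zP'$. So $\Pi$ winds once about every point of the triangle $zPP'$ that is more than $3$ from that triangle's boundary. By enclosure, the triangle $zPP'$ has inradius at most $\frac92$. Its height over $A$ is at least $M^2/2$. Area equals inradius times semiperimeter, so

$$
\tfrac14M^2\,|PP'|\le\tfrac92\bigl(|zP|+|PP'|\bigr).
$$

Hence $|PP'|=O(M)$, and $P'$ has coordinates $(O(M),O(1))$.

The vertical gap $g(x)$ from $L$ to $L'$ is an affine function. It is $O(1)$ at the abscissae of both $P'$ and $z'$, so its slope is $O(1/H)$. With $s=|g(0)|$,

$$
|g(x)|=s+O(1/M)\qquad(|x|\le G+2). \tag{C2}
$$

If $s\le\frac12$, the transfer rule applies. Assume that $s>\frac12$.

*Step 3: the gap is less than one lane.* Over the range of Eq. (C2), let $L_+$ be the upper of the two lines and $L_-$ the lower. Let $x_1=O(M)$ be the abscissa at which $A$ is exactly one unit above $L_+$.

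On $[x_1-3,x_1]$, each of the three lines has constant height up to $O(1/M)$, and $A$ is above $L_+$ by at most $1$. Since $A$ is steeper than the other two lines, $P$ and $P'$ lie to the left of this interval. A downward ray from a point between $L_-$ and $L_+$ over this interval therefore meets $\Pi$ exactly once, on $L_-$. By enclosure, all such points lie in $\Omega$.

The three bodies cover the points within vertical distance $\frac12$ of $L_-$, $L_+$ and $A$. Altogether, $\Omega$ contains a rectangle of base $3$ and height $2+s-O(1/M)$. Because $W<3$, this height is at most $W$. Thus

$$
s\le1-C_0/M+O(1/M).
$$

For large $C_0$, Eq. (C2) gives $|g|\le1$, and the transfer rule applies. $\square$

By induction along the list, $A$ is trapped. This contradiction proves Theorem 2. $\square$

---

# Appendix D. The three-point turn

Scale so that $R=1$, and put $r=7-4\sqrt3$. This number solves

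$$
\sqrt3\,(1+r)=2-2r. \tag{D1}
$$

### D.1 The optimal figure

Take an equilateral triangle of circumradius $1+r$, whose side is $2-2r$ by Eq. (D1). About each vertex, draw the unit arc of $60^\circ$ inside the triangle. Any two of these arcs cross, and then meet their common side at right angles, at points $2r$ apart.

Prolong each such pair outside the triangle by mirror-image S-bends. Each bend consists of two unit arcs and shifts its curve sideways by $r$, so the pair merges tangentially on the perpendicular bisector of the side. The result is a closed path with three cusps. Each of its three manoeuvres turns the heading by $60^\circ$ in the same sense.

The path encloses a central curvilinear triangle and three petals, each attached at one corner. Every petal lies in a strip of width $2r$. The central region avoids the three open unit discs, and each of its points is within $1+r$ of one of their centres. No enclosed disc therefore has radius above $r$.

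The filled figure is compact and connected, with connected complement. It has arbitrarily small simply connected neighbourhoods, and by compactness their widths tend to at most $2r$. Hence $W_3\le2r$.

### D.2 Two curves that stay together

**Lemma D1.** Let $a$ and $b$ be curves of curvature at most $1$ with a common initial point and tangent. Suppose they are traversed simultaneously, with piecewise constant nonnegative speeds, so that $|b-a|\le\omega\le\frac14$ throughout. Let $e_a,e_b$ be their unit tangents and $\nu_a,\nu_b$ their left normals. Let $\chi$ be the continuous angle from $e_a$ to $e_b$, initially zero. Then $\chi<\pi/2$ throughout, and whenever $\chi\ge0$, the vector

$$
E=(b+\nu_b)-(a-\nu_a)
$$

has length at least $2-\omega$.

*Proof.* The vector $E$ joins two turning centres. Each centre moves in the direction of its curve's tangent, so $\dot E=\beta e_b-\gamma e_a$ with $\beta,\gamma\ge0$.

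Suppose $0\le\chi\le\pi/2$. If $E\cdot e_b\le0$, then $(b-a)\cdot e_b\le-\sin\chi$, and so

$$
|(b-a)\cdot\nu_b|\le\sqrt{\omega^2-\sin^2\chi}\le\omega-\sin^2\chi\le\omega-(1-\cos\chi).
$$

In that case $E\cdot\nu_b=(b-a)\cdot\nu_b+1+\cos\chi\ge2-\omega$. In the same way, $E\cdot e_a\ge0$ implies $E\cdot\nu_a\ge2-\omega$. Consequently, whenever $|E|<2-\omega$ in this range of $\chi$, we have $E\cdot\dot E\ge0$.

At every instant with $\chi=0$, we have $|E|\ge2-\omega$. The inequality therefore persists for as long as $0\le\chi\le\pi/2$. The angle cannot reach $\pi/2$, because there $|E|\le\sqrt2+\omega<2-\omega$. $\square$

### D.3 The lower bound

Suppose a turnaround with at most four manoeuvres fits in a lot of width $W=2\rho<2r$. By reflection, assume its net heading change is $\Theta\ge\pi$. If its length is $S$, extend it by

$$
p(t+S)=p(t),\qquad\theta(t+S)=\theta(t)+\Theta,\qquad\sigma(t+S)=-\sigma(t).
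$$

The number of reversals per period is odd and at most four, so it is one or three. Move the time origin to a reversal.

Choose $0<\varepsilon<\rho$ with $\omega=W+2\varepsilon<2r$. Apply Lemma 1 to one period, with steps at most $\varepsilon$ and with the reversals among the samples.

*Step 1: a return of weight zero stays in its disc.* As in Lemma A2, its length is at most $3\rho$. Indeed, splitting or peeling bounds the length by $6\rho<0.44$, and the curvature bound then improves this to $2\rho/\cos0.44<3\rho$.

If $v$ is its vertex, the function $\frac12|p-v|^2$ has second derivative at least $1-4\rho>0$ along the return. It is convex, so the return stays in $D_v$. A whole period has length at least $\pi$, so it cannot have weight zero. There are therefore three reversals per period.

*Step 2: the three manoeuvres visit one disc.* The tree paths joining the three reversal vertices in pairs have a common vertex $o$. Each manoeuvre joins two reversal vertices, so it visits $o$. Choose such visits at times $s_1,s_2,s_3$, and put $s_4=s_1+S$.

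*Step 3: neighbouring manoeuvres stay together.* From the reversal between $s_j$ and $s_{j+1}$, follow the earlier manoeuvre backward to $s_j$ and the later one forward to $s_{j+1}$. Call these curves $a$ and $b$. They have a common initial point and tangent.

Let $g_0,\dots,g_J=o$ be the tree path from the reversal vertex to $o$. Cut each curve at its first visits to $g_1,\dots,g_J$. The piece that starts at $g_l$ is a return of weight zero followed by at most one step, so it stays within $\rho+\varepsilon$ of $g_l$. Traversing corresponding pieces simultaneously gives $|b-a|\le\omega$, and Lemma D1 applies.

*Step 4: three turning centres cannot fit.* By Lemma D1, each of the three increments $\theta(s_{j+1})-\theta(s_j)$ is less than $\pi/2$. They sum to $\Theta\ge\pi$, so all are positive.

Let $\sigma_j$ be the gear of the $j$-th manoeuvre, and put $Z_j=p(s_j)+\sigma_j\nu(\theta(s_j))$. Then $Z_4=Z_1$, and $Z_{j+1}-Z_j$ is the final vector $E$ of Lemma D1. The three centres are thus pairwise at least $2-\omega$ apart. All of them lie within $1+\omega/2$ of $o$.

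Among any three points in a disc, two are at most $\sqrt3$ times its radius apart. Hence $\sqrt3(1+\omega/2)\ge2-\omega$, and Eq. (D1) gives $\omega\ge2r$. This contradiction shows that $W_4\ge2r$. Since $W_4\le W_3\le2r$, Theorem 3 follows. $\square$
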